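\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\At}{\mathit{At}}
\newcommand{\ST}{\mathit{ST}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\proofof}[1]{\noindent{\bf Proof of #1:}}

\begin{document}
\title{Self-Supporting Loops and the Complexity of Modular Semantics for Logic Programs with Constraint Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies the complexity of all modular stable model semantics for logic programs with constraint atoms. A semantics is modular if it can be obtained by translating each rule separately into an ordinary disjunctive program with private auxiliary atoms, uniformly in the names of atoms and leaving normal rules unchanged. Fix such a semantics, and extend normal programs by finitely many forms of rules. We show that the existence of a stable model is NP-complete if the semantics admits no self-supporting loop, and is $\Sigma^P_2$-complete as soon as one stable model of one program rests on such a loop. Checking a stable model is in P, NP-complete, coNP-complete or $\Sigma^P_2$-complete, and we characterize each case. The semantics without self-supporting loops are exactly those that translate modularly into normal programs. We give two applications to the generalized Gelfond-Lifschitz transformation of Shen, You and Yuan. First, for rules whose head is an atom that does not occur in the body, every modular semantics with minimal and supported stable models either accepts only stable models in their sense or is $\Sigma^P_2$-hard. Second, for rules whose head and body share no atom, we determine which disjunctions of constraint atoms raise the complexity of their semantics.
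\end{abstract}

\section{Introduction}

Aggregates and other constraints on sets of atoms are a standard part of answer set programming (ASP). Their common abstraction is the constraint atom, or c-atom, which consists of a finite domain and a collection of admissible subsets of it \citep{MR04,MT04}. There is still no agreement on what a program means when recursion passes through c-atoms. Different stable models result from the definitions of \citet{MR04}, \citet{FLP04}, \citet{SPT07} and \citet{GZ14}; see \citet{AFG23} for a survey. The complexity of these semantics has been determined one semantics at a time.

\citet{SYY09} generalized the Gelfond-Lifschitz transformation to arbitrary c-atoms. Relative to an interpretation, a c-atom in a body is replaced by positive rules, one for each of its \emph{satisfiable sets}. A stable model of a non-disjunctive program is then a least model, so that its atoms can be derived one after another. We call this the SYY semantics. To contrast it with the FLP semantics of \citet{FLP04}, Shen et al.\ used the program
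\begin{equation}\label{loop}
b\leftarrow c.\qquad c\leftarrow d.\qquad
d\leftarrow(\{b,c\},\{\emptyset,\{b\},\{b,c\}\}).
\end{equation}
The FLP semantics accepts $\{b,c,d\}$, although none of the three atoms can be derived first. They called this a \emph{self-supporting loop}, and they left open which other semantics can be characterized by means like theirs.

The two semantics also differ in cost. For non-disjunctive programs with explicitly given c-atoms, the existence of a stable model is NP-complete under the SYY semantics and $\Sigma^P_2$-complete under the FLP semantics \citep{SYY09,AF13}. One may hope that this is an accident of two particular definitions. A third semantics might accept some harmless loops and remain in NP, or it might have a complexity in between.

In this paper we show that the connection between loops and complexity holds for every modular semantics. We allow each rule to be translated into an arbitrary disjunctive program, with any number of auxiliary atoms of its own. This covers the semantics named above, as well as every semantics given by a rule-by-rule reduct. Nothing is assumed about how the translation relates to the classical meaning of a c-atom. The main contributions are the following.

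\begin{itemize}
\item
We prove that a modular semantics is free of self-supporting loops if and only if it can be defined by least models of Gelfond-Lifschitz style reducts, where a rule may have several reducts to choose from. This holds if and only if it has a modular translation into normal programs (Theorem~\ref{structure}). No complexity assumption is involved.
\item
For every modular semantics and every extension of normal programs by finitely many forms of rules, we determine the complexity of stable model existence and of stable model checking (Theorem~\ref{main}). Existence is NP-complete in the absence of self-supporting loops and $\Sigma^P_2$-complete otherwise. Checking falls into four classes.
\item
For rules whose head is an atom that does not occur in the body, we consider the modular semantics whose stable models are minimal and supported. Any of them that accepts a single model rejected by the SYY semantics is $\Sigma^P_2$-hard (Theorem~\ref{greatest}). We also locate the boundary for disjunctive heads that share no atom with the body (Corollary~\ref{heads}).
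\end{itemize}

When each rule has just one reduct, hardness is close to the theorem of \citet{Sch78}. The difficulty in general is that auxiliary atoms let a translation guess among several reducts. A hard reduct may then be unnecessary, because other guesses always do as well (Example~\ref{useless}). A reduction cannot refer to the auxiliary atoms, so it must work whatever is guessed. We achieve this by surrounding an arbitrary counterexample with an extremal definite program.

Section~\ref{prelim} fixes notation. Section~\ref{repr} represents modular semantics by systems of reducts, and Section~\ref{chara} characterizes the two properties on which the classification rests. Section~\ref{class} gives the classification, and Section~\ref{cond} applies it to the SYY semantics. Sections~\ref{related} and~\ref{concl} discuss related and future work. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

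We work with a countably infinite set of propositional atoms. An \emph{interpretation} is a set of atoms. A \emph{c-atom} is a pair $A=(A_d,A_c)$, where $A_d$ is a finite set of atoms and $A_c\subseteq 2^{A_d}$. We write $I\models A$ if $I\cap A_d\in A_c$. An atom $a$ is identified with $(\{a\},\{\{a\}\})$. A c-atom is \emph{convex} if every set lying between two members of $A_c$ is in $A_c$.

A \emph{program} is a finite set of \emph{rules}
\[
H_1\vee\dots\vee H_k\leftarrow A_1,\dots,A_m,\naf b_1,\dots,\naf b_n,
\]
where $k\geq 1$, the $H_i$ and $A_i$ are c-atoms and the $b_i$ are atoms. A rule is \emph{ordinary} if all its c-atoms are atoms. It is \emph{normal} if moreover $k=1$, and \emph{definite} if also $n=0$. The atoms occurring in a rule $r$ or a program $P$ form the sets $\At(r)$ and $\At(P)$. Models and minimal models are defined classically. A model $I$ of a program with atomic heads is \emph{supported} if each of its atoms is the head of a rule whose body $I$ satisfies.

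For an ordinary program $P$, the program $P^I$ results from deleting the rules with some $b_i\in I$ and then deleting all negative literals. The interpretation $I$ is a \emph{stable model} of $P$ if it is a minimal model of $P^I$ \citep{GL88,GL91}.

A \emph{renaming} is a permutation of the atoms. A \emph{language} is a set of rules that contains all normal rules and is closed under renaming. The language \emph{generated} by a set of rules is the least language containing it. For example, the normal rules together with all rules on at most ten atoms form a finitely generated language.

A family of sets is \emph{closed} if it contains the intersection of any two of its members. The least closed family containing $R$ is denoted by $\cl(R)$. Let $D$ be a closed family with a finite greatest member $U$. We write $\Def(D)$ for the definite program consisting of all rules $a\leftarrow X$ such that $X\subseteq U$ and $a$ lies in the least member of $D$ that contains $X$. The subsets of $U$ satisfying $\Def(D)$ are exactly the members of $D$.

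We use two known results. Stable model existence is NP-complete for normal programs \citep{MT91}. For $\varphi$ built from literals by $\wedge$ and $\vee$, deciding the truth of
\begin{equation}\label{qbf}
\exists x_1\dots x_k\,\forall y_1\dots y_l\ \varphi
\end{equation}
is $\Sigma^P_2$-complete \citep{Sto76}. It is NP-complete for $l=0$ and coNP-complete for $k=0$.

\section{Representation of Modular Semantics}\label{repr}

We begin with the class of semantics to be studied.

\begin{definition}\label{modular}
A \emph{translation} $\tau$ of a language $L$ assigns an ordinary program $\tau(r)$ to each $r\in L$. The atoms of $\tau(r)$ outside $\At(r)$ are called \emph{auxiliary}. We require that $\tau(r)=\{r\}$ for normal $r$, and that $\tau$ commute with renamings up to the names of auxiliary atoms.

For a program $P\subseteq L$, let $\tau(P)$ be the union of the programs $\tau(r)$, $r\in P$, with fresh auxiliary atoms for each rule. The \emph{stable models of $P$ under $\tau$} are the sets $M\cap\At(P)$, where $M$ is a stable model of $\tau(P)$. A semantics obtained in this way is called \emph{modular}.
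\end{definition}

Auxiliary atoms can be eliminated if we allow a rule to have more than one reduct. We identify a reduct with its set of models.

\begin{definition}\label{system}
A \emph{reduct system} $\rho$ for $L$ assigns to each $r\in L$ and $I\subseteq\At(r)$ a possibly empty set $\rho(r,I)$ of \emph{reducts}. A reduct is a family $R$ with $I\in R\subseteq 2^I$. We require that $\rho$ commute with renamings. A normal rule $r$ has no reduct if $I\not\models r$, and otherwise its only reduct is $\{J\subseteq I\mid J\models\{r\}^I\}$.

A \emph{selection} for a program $P$ and an interpretation $I$ picks a reduct $R_r\in\rho(r,I\cap\At(r))$ for each $r\in P$. A \emph{model} of the selection is a set $J\subseteq I$ with $J\cap\At(r)\in R_r$ for all $r\in P$. It is \emph{proper} if $J\neq I$. The set $\ST_\rho(P)$ of stable models consists of all $I\subseteq\At(P)$ for which some selection has no proper model.
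\end{definition}

\begin{theorem}\label{representation}
A semantics is modular if and only if it is defined by a reduct system. It has a translation into normal programs if and only if it is defined by a reduct system all of whose reducts are closed.
\end{theorem}

This representation adapts known descriptions of programs with hidden atoms \citep{ETW05,ACF19}. We include a proof for completeness.

\begin{example}\label{flp}
{\rm
Under the FLP semantics, a rule $r$ has no reduct if $I\not\models r$. Otherwise its only reduct is $\{J\subseteq I\mid J\models r\}$ if $I$ satisfies the body, and $2^I$ if not. More generally, \citet{VBD22} describe the semantics of Marek and Remmel, of Son et al., and of Gelfond and Zhang by relations saying when a pair $(J,I)$ satisfies a body. Each of these relations gives a system with at most one reduct for each $r$ and $I$.
}
\end{example}

\begin{example}\label{fork}
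{\rm
The rule $a\vee b$ can be read as an instruction to choose one of the facts $a$ and $b$, as with the forks of \citet{ACF19}. For each $x\in I$ it then has the reduct $\{J\subseteq I\mid x\in J\}$. Thus there are two reducts when $I=\{a,b\}$.
}
\end{example}

\section{Characterizations of Loop-Free and Choice-Free Semantics}\label{chara}

We now say what a self-supporting loop is for an arbitrary reduct system. The idea is that of well-supportedness \citep{Fag94}.

\begin{definition}\label{derivable}
A reduct $R\in\rho(r,I\cap\At(r))$ \emph{yields} an atom $a$ from $J\subseteq I$ if $a$ belongs to every member of $R$ that contains $J\cap\At(r)$. A set $I\subseteq\At(P)$ is \emph{derivable} from $P$ if there are a selection for $P$ and $I$ and an enumeration $a_1,\dots,a_n$ of $I$ such that each $a_i$ is yielded from $\{a_1,\dots,a_{i-1}\}$ by a selected reduct.

A stable model that is not derivable is said to rest on a \emph{self-supporting loop}. The system $\rho$ is \emph{loop-free} if every stable model of every program in its language is derivable.
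\end{definition}

Consider program (\ref{loop}) under the FLP semantics, with $I=\{b,c,d\}$. The reduct of the last rule contains both $\{c\}$ and $\{d\}$, so it yields nothing from $\emptyset$. Neither do the other two. Hence $I$ rests on a self-supporting loop in our sense.

Two systems are naturally associated with $\rho$. The system $\rho^c$ replaces each reduct $R$ by $\cl(R)$. The system $\rho^m$ merges the members of each nonempty set $\rho(r,I)$ into a single reduct, their intersection. Clearly
\[
\ST_{\rho^c}(P)\subseteq\ST_\rho(P)\subseteq\ST_{\rho^m}(P).
\]

\begin{lemma}\label{closure}
The sets derivable from $P$ are exactly the members of $\ST_{\rho^c}(P)$.
\end{lemma}

So $\rho$ is loop-free if and only if the first inclusion is always an equality.

\begin{definition}
The system $\rho$ is \emph{choice-free} if $\ST_\rho(P)=\ST_{\rho^m}(P)$ for every program $P$ in its language.
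\end{definition}

\begin{theorem}\label{structure}
Let a semantics be defined by a reduct system $\rho$.
\begin{enumerate}
\item[{\rm (1)}] The following are equivalent: $\rho$ is loop-free; the semantics is defined by a system of closed reducts; the semantics has a translation into normal programs.
\item[{\rm (2)}] $\rho$ is choice-free if and only if the semantics is defined by a system with at most one reduct for each rule and interpretation.
\end{enumerate}
In particular, both properties depend only on the semantics, and not on the system that defines it.
\end{theorem}

A closed reduct is a definite program. Its rules are $a\leftarrow W$ for the minimal sets $W$ from which it yields $a$, and these sets play the role of the satisfiable sets of \citet{SYY09}. Part (1) therefore identifies the modular semantics that admit a least model characterization in their style, allowing a choice among reducts.

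With a single reduct, loops can be detected rule by rule.

\begin{proposition}\label{local}
A system with at most one reduct for each rule and interpretation is loop-free if and only if all its reducts are closed.
\end{proposition}

This test fails in general, even if only inclusion-minimal reducts are examined.

\begin{example}\label{useless}
{\rm
Take the language generated by a non-normal rule $r$ on $U=\{a,b,c\}$ that has no symmetry. Give $r$ no reduct for $I\neq U$, and give it three reducts for $I=U$:
\[
R_1=\{\emptyset,\{a\},U\},\quad R_2=\{\emptyset,\{b\},U\},\quad
R_3=\{\emptyset,\{a,c\},\{b,c\},U\}.
\]
The reduct $R_3$ is minimal and is not closed. Nevertheless, the system is loop-free.

Indeed, suppose that every selection for $P$ and $I$ that avoids $R_3$ has a proper model. Fix one such model for each of them, and intersect these models. Suppose the intersection has trace $\{a\}$ on some copy of $r$. Then the models fixed for the selections using $R_2$ at this copy all have trace $U$ there. Keep only those selections, and intersect again. Treat the trace $\{b\}$ symmetrically. Each copy is treated at most once. We end with a proper subset of $I$ that satisfies the reducts of the normal rules and has trace $\emptyset$ or $U$ on every copy. It is a model of every selection. Hence $R_3$ is never needed to obtain a stable model.
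}
\end{example}

Thus we have to extract an obstruction from a whole program. A \emph{frame} is a pair $(G,U)$, where $G$ is a program in which no two rules share an atom, and $U\subseteq\At(G)$. The set of models of a selection for $G$ and $U$ is called a \emph{product}. A family $C\subseteq 2^U$ is \emph{avoidable} if it is disjoint from some product. We write $C^+$ for $C\cup\{U\}$. For closed $C$ with $U\notin C$, the definitions give
\begin{equation}\label{observe}
C\text{ is avoidable}\quad\Longleftrightarrow\quad U\in\ST_\rho\bigl(G\cup\Def(C^+)\bigr).
\end{equation}
The next two lemmas are the basis of both Theorem~\ref{structure} and Theorem~\ref{main}.

\begin{lemma}\label{loopobs}
If $\rho$ is not loop-free, there are a frame $(G,U)$, a closed avoidable family $C$, and sets $X_0,X_1\subsetneq U$ with $X_0\cap X_1\in C$, such that neither of the closed families
\[
C_j=C\cup\{X_j\cap K\mid K\in C^+\}\qquad(j=0,1)
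\]
is avoidable.
\end{lemma}

\begin{lemma}\label{choiceobs}
If $\rho$ is not choice-free, there are a frame $(G',U')$, a closed family $E\subseteq 2^{U'}$ and a set $T\subsetneq U'$, with $T\cap K\in E$ for all $K\in E$, such that $E$ and $\{T\}$ are avoidable and $E\cup\{T\}$ is not.
\end{lemma}

\section{A Complexity Classification}\label{class}

Fix a language and a semantics for it. The \emph{existence problem} asks whether a given program in the language has a stable model. The \emph{checking problem} asks whether a given interpretation is a stable model of a given program. The following is our main result.

\begin{theorem}\label{main}
For every modular semantics of a finitely generated language, the complexity of the two problems is as follows.
\begin{center}
{\rm
\begin{tabular}{cc|ll}
loop-free & choice-free & existence & checking\\ \hline
yes & yes & NP-complete & in P\\
yes & no & NP-complete & NP-complete\\
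no & yes & $\Sigma^P_2$-complete & coNP-complete\\
no & no & $\Sigma^P_2$-complete & $\Sigma^P_2$-complete
\end{tabular}
}
\end{center}
\end{theorem}

Finite generation is needed only for the upper bounds. If either property fails for an arbitrary language, it fails for a single program. The corresponding lower bounds then hold for the language generated by that program.

The idea of the proof is as follows. Lemma~\ref{loopobs} gives a program that behaves like a disjunction $p_0\vee p_1$ under every selection that avoids $C$. Under every other selection, the program has a proper model that contains both $p_0$ and $p_1$. The rest of our construction cannot distinguish this model from the full one, so such selections never produce a stable model. This lets us apply the saturation technique of \citet{EG95} without controlling the guesses. Lemma~\ref{choiceobs} gives a program that can supply either a fact $u$ or a rule $v\leftarrow u$, but not both. We use it for the existential variables.

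\begin{example}
{\rm
All four cases occur. Normal programs are in the first row. The semantics of Example~\ref{fork} is in the second, since its reducts are closed and merging them makes $\{a,b\}$ a stable model of $\{a\vee b\}$. The FLP semantics of the language generated by (\ref{loop}) is in the third. A language with both of these constructs is in the fourth.
}
\end{example}

\begin{example}\label{convex}
{\rm
Consider $h\leftarrow A$ with $h\notin A_d$ under the FLP semantics. If $I\models A$ and $h\in I$, the reduct is $R=\{J\subseteq I\mid h\in J\text{ or }J\not\models A\}$. For convex $A$, the subsets of $I$ satisfying $A$ are closed upwards within $I$, so $R$ is closed. For non-convex $A$, take $S_1\subset S\subset S_2$ with $S_1,S_2\in A_c$ and $S\notin A_c$, and let $I=S_2\cup\{h\}$. Then $S$ and $S_1\cup\{h\}$ are in $R$, and their intersection is not. Proposition~\ref{local} and Theorem~\ref{main} thus recover the result of \citet{AF13} that any single non-convex c-atom makes the FLP semantics $\Sigma^P_2$-hard.
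}
\end{example}

\section{Relationship to Conditional Satisfaction}\label{cond}

For $J\subseteq I$, we say that $J$ \emph{conditionally satisfies} a c-atom or a rule body w.r.t.\ $I$ if every $K$ with $J\subseteq K\subseteq I$ satisfies it \citep{SPT07}.

We recall the transformation of \citet[Section 5]{SYY09}. Given $I$, it deletes the rules whose bodies contain a negative literal or a c-atom false in $I$, and drops the remaining negative literals. A c-atom $A$ in a body becomes a special atom $\theta_A$, defined by a rule $\theta_A\leftarrow W$ for each satisfiable set $W$. We need only the following fact about these sets, which is their Theorem 6.1: a set $J\subseteq I$ contains a satisfiable set of $A$ if and only if it conditionally satisfies $A$ w.r.t.\ $I$.

A c-atom $H$ in a head becomes \emph{false} if $I\not\models H$. Otherwise it becomes a special atom $\beta_H$, with rules that make $\beta_H$ equivalent to the conjunction of $I\cap H_d$ and incompatible with each atom of $H_d\setminus I$. The interpretation $I$ is a stable model if it results from a minimal model of the transformed program by removing the special atoms.

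\begin{proposition}\label{syy}
The SYY semantics is modular. A rule $r$ has no reduct if $I\not\models r$. Otherwise its only reduct consists of the sets $J\subseteq I$ with the following property: if $J$ conditionally satisfies the body of $r$ w.r.t.\ $I$, then $I\cap H_d\subseteq J$ for some $H$ in the head of $r$ with $I\models H$.
\end{proposition}

For non-disjunctive rules these reducts are closed, so the semantics is loop-free. If heads are atoms, its stable models are supported, and they are minimal models \citep[Theorem 5.2]{SYY09}. Our first application shows that one cannot keep these properties and accept more models. Call a rule \emph{simple} if it is normal, or if its head is a single atom that does not occur in its body.

\begin{theorem}\label{greatest}
Consider a modular semantics for a language of simple rules, under which all stable models are minimal and supported models.
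\begin{enumerate}
\item[{\rm (1)}] Every derivable stable model is a stable model under the SYY semantics.
\item[{\rm (2)}] If a program $P$ has a stable model that the SYY semantics rejects, then the existence problem is $\Sigma^P_2$-complete for the language generated by $P$.
\end{enumerate}
\end{theorem}

Hence, unless $\mathrm{NP}=\Sigma^P_2$, the SYY semantics is the greatest of these semantics that stays in NP on all finitely generated sublanguages. In particular, every one of them that accepts $\{b,c,d\}$ for program (\ref{loop}) is $\Sigma^P_2$-hard.

The condition on heads cannot be dropped. The FLP reducts of the rule $h\leftarrow(\{h,b\},\{\emptyset,\{b\},\{h,b\}\})$ are all closed. Together with $b\leftarrow h$, this rule has the FLP stable model $\{h,b\}$, which the SYY semantics rejects.

Our second application concerns disjunction. \citet[Theorem 5.6]{SYY09} show that existence is NP-complete without it and $\Sigma^P_2$-complete with it. We can now say which heads are responsible.

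\begin{corollary}\label{heads}
Let $r$ be a rule whose body is satisfiable and shares no atom with its head. Consider the SYY semantics of the language generated by $r$. The existence problem is NP-complete if, for every $I$ satisfying the head, the family
\[
\{I\cap H_d\mid H\text{ is in the head of }r\text{ and }I\models H\}
\]
has a least member. Otherwise it is $\Sigma^P_2$-complete.
\end{corollary}

Thus disjunctions of mutually exclusive c-atoms, or of c-atoms with nested domains, do not raise the complexity. On the other hand, the scheduling rule $1\{b,c\}1\vee 2\{d,e,f\}2\leftarrow a$ of Shen et al., whose head asks for exactly one of $b,c$ or exactly two of $d,e,f$, already generates a $\Sigma^P_2$-complete language.

\section{Related Work}\label{related}

Earlier classifications fix the semantics and vary the syntax. The closest is that of \citet{AF13}, who identify convexity as the complexity boundary under the FLP semantics (Example~\ref{convex}). For ordinary disjunctive programs, \citet{EG95} prove $\Sigma^P_2$-completeness, and \citet{Tru11} classifies the fragments defined by the arities of rules. The latter work also treats fragments of normal programs, which we do not. \citet{AFG23} compare the complexity of the main semantics for concrete aggregates, and \citet{AFG15} give a polynomial modular rewriting that uses disjunction. Those results concern succinct aggregates of unbounded size. There even conditional satisfaction can be hard to decide, and our upper bounds do not apply.

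Closure under intersection is a familiar criterion. It describes the Horn case in the dichotomy of \citet{Sch78}, and \citet{EFTW04} use it to characterize the disjunctive programs that are strongly equivalent to normal ones. Proposition~\ref{local} and the single-reduct case of Theorem~\ref{main} are natural consequences of these ideas. As Example~\ref{useless} shows, the criterion does not carry over to translations that guess. Lemmas~\ref{loopobs} and~\ref{choiceobs}, and the reductions built from them, are what is needed for all modular semantics.

Modular translations with hidden atoms were studied as a measure of expressiveness by \citet{Jan06}. Families of sets of countermodels, as in our reduct systems, appear in the certificates of \citet{ETW05} and in the denotations of \citet{ACF19}.

\citet{LPST10} and \citet{VBD22} consider families of semantics parameterized by a relation between two interpretations and a body. In approximation fixpoint theory, conditional satisfaction is the most precise relation that is monotone in precision \citep{VBD22}. Theorem~\ref{greatest} reaches a similar conclusion with no monotonicity assumption, using minimality, support and complexity instead. Freedom from circular justification is advocated as a principle by \citet{SWE14} and \citet{SE25}. Theorem~\ref{main} gives the exact computational content of one form of that principle.

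Some semantics are not defined rule by rule. Examples are the ultimate semantics, which evaluates all rules with the same head together \citep{DPB01}, and semantics with a final global minimization \citep{SE25}. Our results apply to such a semantics only where it agrees with a modular one.

\section{Conclusions and Future Work}\label{concl}

For modular semantics, excluding self-supporting loops, having least model reducts and being translatable into normal programs are the same requirement. On finitely generated languages, this requirement separates NP-complete from $\Sigma^P_2$-complete existence problems, and no third case occurs. A second property, freedom from choice, completes the classification of stable model checking.

Some questions remain. Both properties quantify over all programs. Proposition~\ref{local} gives a finite test when reducts are unique, but we do not know whether the properties are decidable for an arbitrary translation of a finitely generated language. We have also assumed that auxiliary atoms are private to a rule. Translations that share them between rules would need a different analysis.

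\appendix
\section{Proofs of Theorems and Lemmas}

\proofof{Theorem \ref{representation}}
Let $\tau$ be a translation, $r$ a rule and $I\subseteq\At(r)$. Call a set $Y$ of auxiliary atoms of $\tau(r)$ \emph{admissible} if $I\cup Y$ satisfies $\tau(r)^{I\cup Y}$ and no $I\cup Y'$ with $Y'\subsetneq Y$ does. Let $\rho(r,I)$ consist of the families
\[
R_Y=\{J\subseteq I\mid J\cup Y'\models\tau(r)^{I\cup Y}\text{ for some }Y'\subseteq Y\}
\]
for admissible $Y$. This is a reduct system.

Let $M=I\cup\bigcup_{r\in P}Y_r$ be a model of $\tau(P)$, where $I\subseteq\At(P)$ and $Y_r$ consists of auxiliary atoms of $\tau(r)$. Recall that these atoms are private. So $\tau(P)^M$ has a model $M'\subsetneq M$ with $M'\cap\At(P)=I$ if and only if some $Y_r$ is not admissible. If all $Y_r$ are admissible, it has a model $M'\subseteq M$ with $M'\cap\At(P)=J$ if and only if $J$ is a model of the selection $(R_{Y_r})_{r\in P}$. Hence $\tau$ and $\rho$ define the same stable models. If $\tau(r)$ is normal, then $\tau(r)^{I\cup Y}$ is definite. Its models are closed under intersection, so $R_Y$ is closed.

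Conversely, let $\rho$ be given and let $r$ be a non-normal rule. Take an auxiliary atom $f$, and a set $S$ of auxiliary atoms $s_{I,R}$, one for each $I\subseteq\At(r)$ and $R\in\rho(r,I)$. We write $\naf Z$ for the negations of all atoms in $Z$. Let $\tau(r)$ consist of $f\leftarrow\naf f,\naf S$ and, for each $s=s_{I,R}$, the rules
\[
\begin{array}{ll}
s\leftarrow\naf(S\setminus\{s\}),&\\
f\leftarrow\naf f,\ s,\ \naf a&\text{for }a\in I,\\
f\leftarrow\naf f,\ s,\ a&\text{for }a\in\At(r)\setminus I,\\
\bigvee(I\setminus K)\leftarrow K,\ s&\text{for }K\in 2^I\setminus R.
\end{array}
\]
An admissible set cannot contain $f$, since $f$ could be removed. It cannot contain two members of $S$, since all members of $S$ could then be removed. The rules with head $f$ now show that the admissible sets for $I$ are exactly the sets $Y=\{s_{I,R}\}$. Among the subsets of $I$, the last rule excludes just $K$, so $R_Y=R$. By the first part, $\tau$ defines the same semantics as $\rho$. If $R$ is closed, we use in the last line the rules of $\Def(R)$ with $s$ added to their bodies. If all reducts are closed, this makes $\tau(r)$ normal.
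\qed

\proofof{Lemma \ref{closure}}
The atoms that a reduct $R$ of $r$ yields from $J$ form the least member of $\cl(R)$ containing $J\cap\At(r)$. So $J\cap\At(r)\in\cl(R)$ if and only if $R$ yields no atom outside $J$. Fix a selection and replace its reducts by their closures. The result has a least model, obtained from $\emptyset$ by adding yielded atoms as long as possible. There is no proper model if and only if this process reaches $I$.
\qed

Lemmas~\ref{loopobs} and~\ref{choiceobs} start from the same construction. Given $P$ and $I\subseteq\At(P)$, let $G$ consist of renamed copies of the rules of $P$, no two of which share an atom. For $J\subseteq I$, let $\delta(J)$ be the union, over $r\in P$, of the image of $J\cap\At(r)$ in the copy of $r$. The map $\delta$ preserves intersections, and it is injective because $I\subseteq\At(P)$. Put
\[
U=\delta(I),\qquad \Delta=\{\delta(J)\mid J\subsetneq I\}.
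\]
Then $(G,U)$ is a frame, $\Delta$ is closed, and $U\notin\Delta$. Selections for $P$ and $I$ correspond to selections for $G$ and $U$. A selection for $P$ and $I$ has no proper model if and only if the corresponding product is disjoint from $\Delta$. This holds for each of $\rho$, $\rho^c$ and $\rho^m$.

\medskip
\proofof{Lemma \ref{loopobs}}
By Lemma~\ref{closure} there are $P$ and $I\in\ST_\rho(P)\setminus\ST_{\rho^c}(P)$. Construct $(G,U)$ and $\Delta$ as above. Then $\Delta$ is avoidable.

Let $R$ be a product, formed from reducts $R_r$ with $r\in G$. We claim that $\cl(R)$ meets $\Delta$. Since $I\notin\ST_{\rho^c}(P)$, some member of $\Delta$ has the form $\bigcup_r K_r$ with $K_r\in\cl(R_r)$. For each $r$, the set $K\cup(U\setminus\At(r))$ is in $R$ whenever $K\in R_r$. Hence $K_r\cup(U\setminus\At(r))\in\cl(R)$. The intersection of these sets over all $r$ is $\bigcup_r K_r$, which proves the claim.

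Now choose $C$ maximal among the closed avoidable families that contain $\Delta$, and let $R$ be a product disjoint from $C$. If $2^U\setminus C$ were closed, it would contain $\cl(R)$, contrary to the claim. So there are $X_0,X_1\in 2^U\setminus C$ with $X_0\cap X_1\in C$. Neither of them is $U$, since otherwise their intersection would be the other one. Each $C_j$ is closed and contains $C\cup\{X_j\}$. By maximality it is not avoidable.
\qed

\proofof{Lemma \ref{choiceobs}}
Take $I\in\ST_{\rho^m}(P)\setminus\ST_\rho(P)$, and let $(G',U')$ and $\Delta$ be given by the construction above. There is at least one product, and every product meets $\Delta$. The intersection of all products is the unique product for $\rho^m$, so it is disjoint from $\Delta$.

Choose $C$ minimal among the closed subfamilies of $\Delta$ that meet every product. Let $T$ be a maximal member of $C$ under inclusion, and put $E=C\setminus\{T\}$. For $K\in E$ and $K'\in C$, the set $K\cap K'$ is in $C$, and it differs from $T$ because $T\not\subseteq K$. Hence $E$ is closed, and $T\cap K\in E$ for $K\in E$. By the minimality of $C$, the family $E$ is avoidable. Since $T\in\Delta$, some product omits $T$, and $T\neq U'$. Finally, $E\cup\{T\}=C$ is not avoidable.
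\qed

\proofof{Theorem \ref{structure}}
Let $\rho'$ be any system defining the same semantics as $\rho$. By (\ref{observe}), a closed family of proper subsets of $U$ is avoidable for $\rho$ if and only if it is avoidable for $\rho'$. Note also that an avoidable family never contains $U$, since every product does.

(1) The last two conditions are equivalent by Theorem~\ref{representation}. If $\rho$ is loop-free, then $\rho^c$ defines the semantics by Lemma~\ref{closure}. Conversely, suppose that all reducts of $\rho'$ are closed but $\rho$ is not loop-free. Apply Lemma~\ref{loopobs} to $\rho$. Some product $R'$ for $\rho'$ is disjoint from $C$, and it meets both $C_0$ and $C_1$. So it contains sets $X_0\cap K_0$ and $X_1\cap K_1$ with $K_0,K_1\in C^+$. As $R'$ is closed, it contains $X_0\cap X_1\cap K_0\cap K_1$. This set is in $C$, a contradiction.

(2) If $\rho$ is choice-free, then $\rho^m$ defines the semantics. Conversely, suppose that $\rho'$ has at most one reduct for each rule and interpretation. Then each frame has at most one product for $\rho'$, so a union of two avoidable families is avoidable. If $\rho$ were not choice-free, the closed families $E$, $\{T\}$ and $E\cup\{T\}$ of Lemma~\ref{choiceobs} would contradict this.
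\qed

\proofof{Proposition \ref{local}}
If all reducts are closed, then $\rho=\rho^c$. Otherwise let $\rho(r,I)=\{R\}$ and $K\in\cl(R)\setminus R$. In the frame $(\{r\},I)$, the family $\{K\}$ is avoidable for $\rho$ and not for $\rho^c$. By (\ref{observe}) and Lemma~\ref{closure}, $\rho$ is not loop-free.
\qed

\proofof{Theorem \ref{main}}
Let $\rho$ define the semantics.

\medskip\noindent\emph{Upper bounds.}
The reducts of the non-normal rules can be read from a fixed finite table, and the reduct of a normal rule is given by at most one definite rule. So a selection has polynomial size. We can test in polynomial time whether a set is a model of it, and whether a reduct yields an atom. Both problems are in $\Sigma^P_2$: guess a selection, together with $I$ if it is not given, and verify that there is no proper model.

If $\rho$ is loop-free, we can instead guess and verify a derivation, so both problems are in NP. If $\rho$ is choice-free, we use $\rho^m$. It has at most one selection, so checking is in coNP. If $\rho$ has both properties, then $\rho^m$ is loop-free by Theorem~\ref{structure}. We then check $I$ in polynomial time by adding yielded atoms as long as possible.

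Existence is always NP-hard, because the language contains all normal rules. For the other lower bounds we build two gadgets.

\medskip\noindent\emph{The switch.}
Suppose that $\rho$ is not loop-free, and take $G,U,C,X_0,X_1$ from Lemma~\ref{loopobs}. Let $p_0,p_1$ be new atoms. Let $D$ consist of the sets
\[
K\cup\{p_0,p_1\},\quad (X_0\cap K)\cup\{p_0\},\quad (X_1\cap K)\cup\{p_1\},\quad X_0\cap X_1\cap K
\]
for all $K\in C^+$. This is a closed family whose greatest member is $U\cup\{p_0,p_1\}$, which we call the \emph{full set}. The \emph{switch} is the program $G\cup\Def(D)$. A selection for it and the full set amounts to a product $R$, and its models are the sets $Z\in D$ with $Z\cap U\in R$. Call $R$ \emph{good} if it is disjoint from $C$. Good products exist, and the following hold.
\begin{enumerate}
\item[(S1)] If $R$ is good, every model contains $p_0$ or $p_1$, and only the full set contains both. This is because $X_0\cap X_1\cap K\in C$ for $K\in C^+$, and $R\cap C^+=\{U\}$.
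\item[(S2)] If $R$ is good, then for each $j$ some model contains $p_j$ but not $p_{1-j}$. This is because $R$ meets $C_j\setminus C$.
\item[(S3)] If $R$ is not good, some proper model contains both $p_0$ and $p_1$, namely $K\cup\{p_0,p_1\}$ for $K\in R\cap C$.
\end{enumerate}

\noindent\emph{The selector.}
Suppose that $\rho$ is not choice-free, and take $G',U',E,T$ from Lemma~\ref{choiceobs}. With new atoms $u,v$, the family
\[
D'=E\cup\bigl\{\,T\cup\{u\},\ U'\cup\{u,v\}\,\bigr\}
\]
is closed, with full set $U'\cup\{u,v\}$. The \emph{selector} is the program $G'\cup\Def(D')$. Call a product \emph{early} if it is disjoint from $E$, and \emph{late} if it omits $T$. Both kinds exist, and no product is of both kinds. The only model containing $v$ is always the full set. Furthermore:
\begin{enumerate}
\item[(E1)] For an early product, every model contains $u$.
\item[(E2)] For a late product, every model containing $u$ contains $v$, and some model contains neither.
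\item[(E3)] For a product that is not late, some model contains $u$ but not $v$.
\end{enumerate}

\noindent\emph{The universal variables.}
Consider a formula (\ref{qbf}), and assume that $l=0$ or that $\rho$ is not loop-free. Take an atom $w$, and an atom $\at{\psi}$ for each literal $\psi$ over the variables and each compound subformula $\psi$ of $\varphi$. The program $Q$ contains, for each $y_j$, a copy of the switch with $p_0=\at{\neg y_j}$, $p_1=\at{y_j}$ and all other atoms fresh. It also contains the rules
\[
\at{\psi\wedge\chi}\leftarrow\at{\psi},\at{\chi}.\qquad
\at{\psi\vee\chi}\leftarrow\at{\psi}.\qquad
\at{\psi\vee\chi}\leftarrow\at{\chi}.
\]
for the compound subformulas, and the rule $w\leftarrow\at{\varphi}$. Finally it contains $\at{\psi}\leftarrow w$ for each $\psi$ that is a compound subformula or a $y$-literal.

Let $N$ consist of $w$, the atoms of the compound subformulas, and the full sets of all switches. For a truth assignment $\xi$ to $x_1,\dots,x_k$, let $V_\xi$ be the set of atoms of the $x$-literals that $\xi$ makes true. Let $V$ be a set of atoms of $x$-literals, and fix a selection for $Q$ and $N\cup V$. We claim the following.
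\begin{enumerate}
\item[(Q1)] If the product at some switch is not good, there is a proper model that lacks only atoms of the copy of $U$ in this switch.
\item[(Q2)] If all products are good and $\xi$ satisfies $\forall y_1\dots y_l\,\varphi$, then every model containing $V_\xi$ contains $N$.
\item[(Q3)] If all products are good, $V_\xi\subseteq V$, and $\xi$ does not satisfy $\forall y_1\dots y_l\,\varphi$, then some model $J$ has $w\notin J$ and $J\cap V=V_\xi$.
\end{enumerate}
Claim (Q1) follows from (S3). For (Q2), let $J\supseteq V_\xi$ be a model. By (S1), it contains the atoms of all literals made true by some assignment $\eta$ to the $y_j$. By induction, it contains the atom of every subformula true under $\xi$ and $\eta$. Hence it contains $w$, and so the atoms of all compound subformulas and $y$-literals. By (S1) it contains $N$. For (Q3), let $\eta$ together with $\xi$ falsify $\varphi$. At each switch, take the model given by (S2) for the value assigned by $\eta$. Add $V_\xi$ and the atoms of the true compound subformulas. The result is the required model.

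\medskip\noindent\emph{Hardness in the presence of loops.}
Let $\rho$ be not loop-free. For $k=0$, (Q1)--(Q3) show that $N\in\ST_\rho(Q)$ if and only if $\varphi$ is a tautology. So checking is coNP-hard.

For arbitrary $k$, take a new atom $f$, and let $P$ be $Q$ together with the rules
\[
\begin{array}{ll}
\at{x_i}\leftarrow\naf\at{\neg x_i},\quad \at{\neg x_i}\leftarrow\naf\at{x_i}&\text{for }1\leq i\leq k,\\
f\leftarrow\naf f,\ \naf a&\text{for }a\in N,\\
f\leftarrow\naf f,\ a&\text{for each atom }a\notin N\text{ of a switch.}
\end{array}
\]
Let $I\in\ST_\rho(P)$. Then $f\notin I$, since otherwise $I\setminus\{f\}$ would be a proper model of every selection. As $I$ satisfies the normal rules, $I=N\cup V$, where $V$ is a set of atoms of $x$-literals containing $\at{x_i}$ or $\at{\neg x_i}$ for each $i$. If it contained both, $I\setminus\{\at{x_i}\}$ would be a proper model of every selection. So $I=N\cup V_\xi$ for some $\xi$.

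For such an $I$, the reducts of the added rules say precisely that a model must contain $V_\xi$. By (Q1)--(Q3), $I$ is stable if and only if $\xi$ satisfies $\forall y_1\dots y_l\,\varphi$. Hence existence is $\Sigma^P_2$-hard.

\medskip\noindent\emph{Hardness in the presence of choice.}
Let $\rho$ be not choice-free, and again assume that $l=0$ or that $\rho$ is not loop-free. For each $x$-literal $\lambda$, add to $Q$ a copy of the selector with $u=\at{\lambda}$ and all other atoms fresh. Write $v_\lambda$ for its copy of $v$. With new atoms $e_1,\dots,e_k$, add also the rules
\[
\at{\lambda}\leftarrow w.\qquad e_i\leftarrow v_{x_i}.\qquad e_i\leftarrow v_{\neg x_i}.\qquad
v_\lambda\leftarrow w,e_1,\dots,e_k.
\]
for all $\lambda$ and $i$. Call the result $P'$. Let $I$ consist of $N$, the atoms $e_i$, and the full sets of all selectors. We show that $I\in\ST_\rho(P')$ if and only if (\ref{qbf}) is true.

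Suppose that $\xi$ satisfies $\forall y_1\dots y_l\,\varphi$. Select good products at the switches, early products for the literals true under $\xi$, and late products for the false ones. Let $J$ be a model. By (E1) it contains $V_\xi$, so by (Q2) it contains $N$. Hence it contains every $\at{\lambda}$. By (E2) it contains $v_\lambda$ for each false $\lambda$. Therefore it contains all $e_i$, and then all $v_\lambda$. So it contains the full set of every selector, and $J=I$.

Conversely, suppose that a selection for $P'$ and $I$ has no proper model. By (Q1), all products at the switches are good. Assume that for some $i$ neither $x_i$ nor $\neg x_i$ has a late product. In $I$, replace the full sets of these two selectors by the models of (E3), and remove $e_i$. This gives a proper model, a contradiction. So we can choose $\xi$ such that every $x$-literal false under $\xi$ has a late product.

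Assume that $\xi$ does not satisfy $\forall y_1\dots y_l\,\varphi$. Take the set $J$ of (Q3). Add to it all $e_i$, the full sets of the selectors of true literals, and for each false literal a model of its selector without $u$ and $v$, as given by (E2). The result is a model that omits $w$, again a contradiction. So (\ref{qbf}) is true.

With $l=0$, this shows that checking is NP-hard. If $\rho$ is not loop-free either, then $l$ is arbitrary and checking is $\Sigma^P_2$-hard. All the reductions take polynomial time, since the switch and the selector are fixed programs.
\qed

\proofof{Proposition \ref{syy}}
Fix $P$ and $I$, and consider the transformed program. For $J\subseteq I$, let $J^*$ be $J$ together with those $\theta_A$ for which $J$ contains a satisfiable set, and those $\beta_H$ for which $I\cap H_d\subseteq J$. Every model whose non-special atoms form $J$ contains $J^*$, and it differs from $J^*$ only by further atoms $\theta_A$. Outside their defining rules these atoms occur only in bodies. So such a model exists if and only if $J^*$ is a model.

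The map $J\mapsto J^*$ is monotone. Hence $I$ is a stable model if and only if $I^*$ is a model and no $J^*$ with $J\subsetneq I$ is. By the quoted fact on satisfiable sets, $J^*$ is a model if and only if $J$ has the stated property for every $r\in P$. For $J=I$, that property says that $I\models r$. For a normal rule it gives the reduct required in Definition~\ref{system}. Modularity follows from Theorem~\ref{representation}.
\qed

\proofof{Theorem \ref{greatest}}
(1) Let $\rho$ define the semantics. Let $J\subseteq I\subseteq\At(r)$, and suppose that $R\in\rho(r,I)$ yields an atom $a\notin J$ from $J$. We claim that $a$ is the head $h$ of $r$, and that $J$ conditionally satisfies the body of $r$ w.r.t.\ $I$.

Suppose first that $r$ is normal. Since $J\notin R$, the negative literals of $r$ hold in $I$ and its positive body lies in $J$. Also $J\cup\{h\}\in R$, so $a=h$. This gives the claim.

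Now suppose that $h$ does not occur in the body. The set $I\setminus\{a\}$ contains $J$ and omits $a$, so it is not in $R$. Hence $I$ is a stable model of the program consisting of $r$ and the facts in $I\setminus\{a\}$. Stable models are supported, so $a=h$. Assume that some $K$ with $J\subseteq K\subseteq I$ falsifies the body. Then so does $K'=K\setminus\{h\}$. This set contains $J$ and omits $a$, so $K'\notin R$. By (\ref{observe}), $I$ is a stable model of $\{r\}\cup\Def(\{K',I\})$. But $K'\subsetneq I$ is a model of this program, contrary to minimality. The claim follows.

Let $I$ be a derivable stable model of $P$. It is a model of $P$, so each rule has an SYY reduct. By the claim and Proposition~\ref{syy}, each step in the derivation of $I$ is also yielded by the SYY reduct of the same rule. So $I$ is derivable under the SYY semantics, and it is stable by Lemma~\ref{closure}.

(2) By (1), the rejected stable model is not derivable. So the semantics is not loop-free on the language generated by $P$, and Theorem~\ref{main} applies.
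\qed

\proofof{Corollary \ref{heads}}
By Theorem~\ref{main} and Proposition~\ref{local}, it suffices to show that the condition holds if and only if all reducts of $r$ in Proposition~\ref{syy} are closed.

Suppose that it holds, and let $I\models r$. If $I$ falsifies the body, the reduct is $2^I$. Otherwise let $T$ be the least member of the displayed family. The reduct consists of the sets $J\subseteq I$ that contain $T$ or do not conditionally satisfy the body. Let $J$ and $J'$ be two such sets. If $J\cap J'$ conditionally satisfies the body, then so do $J$ and $J'$, and hence $T\subseteq J\cap J'$. So the reduct is closed.

Suppose that the condition fails for a set $I_0$ of atoms of the head. Then the family has two distinct minimal members $T_1$ and $T_2$. Let $B$ be a set of atoms of the body that satisfies the body, and put $I=I_0\cup B$. The reduct for $I$ contains $B\cup T_1$ and $B\cup T_2$. Their intersection conditionally satisfies the body and contains no member of the family. So it is not in the reduct.
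\qed

\end{document}
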